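# Linkage-Based Clustering Can Approximate k-Means Within a Polylogarithmic Factor, and Outer Consistency Allows No Better

Claude

*Autonomous unpublished manuscript*

Ackerman, Ben-David and Loker [1] classify clustering functions by their input-output properties. They show that exact optimizers of centroid objectives are local and outer consistent, while the Lloyd heuristics they examine are neither. The efficient functions in their taxonomy that have both properties are linkage-based. How close can a function of that kind come to the optimal cost?

We answer this question up to the exponent of a logarithm. The cost below is the sum of $z$-th powers of distances to cluster centers, so $z=1$ is $k$-median and $z=2$ is $k$-means.

**Theorem 1.** *For every $z\ge1$ there are constants $C_z,c_z>0$ such that the following hold.*

1. *For every $n\ge2$ there is a deterministic, polynomial-time, linkage-based clustering function on metric data sets of at most $n$ points whose cost, for every $k$, is at most $C_z(\log n)^{6z+7}$ times the optimum. It is hierarchical, local and outer consistent.*
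2. *For all sufficiently large $n$, every hierarchical and outer-consistent clustering function has cost at least $c_z(\log n)^{z/3}$ times the optimum, for some $k$ and some metric on $n$ points.*

The second part assumes neither a linkage function, nor locality, nor a bound on running time. The two exponents do not match, and the lower bound concerns general metrics. The linkage in the first part takes $n$ as a parameter and uses a fixed order on points and a fixed grid of distances, so it is neither isomorphism invariant nor scale invariant.

Section 1 recalls the properties. Section 2 describes the clustering functions, including the new one, together with earlier work on them. Section 3 contains the proofs. The two parts of Theorem 1 are Theorems 2–3 and Theorem 4, respectively.

## 1 Definitions of properties from the literature

A *data set* $(X,d)$ is a finite set $X\subset\mathbb N$ with a metric $d$. A *clustering function* $F$ maps $(X,d)$ and $1\le k\le|X|$ to a partition $F(X,d,k)$ of $X$ into $k$ nonempty clusters. Logarithms are in base 2.

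### 1.1 Outer consistency

This relaxation of Kleinberg's consistency axiom [10] is due to [2]. It says that pulling the output clusters apart should not cause a different output.

**Definition 1 (Outer consistency).** *$F$ is* outer consistent *if $F(X,d',k)=F(X,d,k)$ for every metric $d'\ge d$ that agrees with $d$ inside each cluster of $F(X,d,k)$.*

### 1.2 Hierarchical clustering

The next property, also formalized in [2], says that the outputs for different $k$ are the levels of one dendrogram. Kuroda et al. [11] have recently studied Kleinberg's axioms for methods that output a whole hierarchy.

**Definition 2 (Hierarchical functions).** *$F$ is* hierarchical *if, for $1\le k<|X|$, $F(X,d,k)$ is obtained by merging two clusters of $F(X,d,k+1)$.*

### 1.3 Locality

Locality [2] says that discarding some output clusters does not disturb the others.

**Definition 3 (Locality).** *$F$ is* local *if $F(\bigcup C',d,|C'|)=C'$ for every nonempty $C'\subseteq F(X,d,k)$.*

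## 2 Clustering functions

### 2.1 Objective-based clustering

Fix $z\ge1$. For a partition $C$ of $X$, let
$$\mathrm{cost}(C)=\sum_{A\in C}\ \min_{c\in A}\sum_{x\in A}d(x,c)^z .$$
Let $\mathrm{OPT}_k$ be the least cost of a partition into $k$ clusters. Equivalently, it is the minimum of $\sum_x d(x,O)^z$ over sets $O\subseteq X$ of at most $k$ points. This is Kleinberg's $(k,g)$-centroid objective [10] with $g(t)=t^z$. Allowing centers in an ambient space changes costs by a factor of at most $2^z$, so our upper bound also covers Euclidean $k$-means.

Dasgupta and Long [7] proposed comparing every level of a hierarchy with the optimum. Plaxton [14] and Lin et al. [12] give hierarchical functions with constant ratio for $k$-median and $k$-means. The exact optimizer is outer consistent [1]. Thus either property alone is compatible with a constant ratio, and Theorem 1 measures what it costs to have both.

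### 2.2 Linkage-based clustering

A *linkage function* assigns to each pair of disjoint sets $A,B$ a value $\ell(A,B,d)$ in a totally ordered set. The value depends only on $A$, $B$ and the restriction of $d$ to $A\cup B$. It must not decrease when distances between $A$ and $B$ increase while distances inside them stay fixed. Unlike [2], we let $\ell$ use the names of points.

The associated *linkage-based* function starts from singletons and repeatedly merges the pair of least value. Ties are resolved by a fixed order on pairs.

The standard linkage for $k$-means is Ward's method. Großwendt, Röglin and Schmidt [9] prove that it is a 2-approximation on well-separated data, but that its ratio can be $\Omega((3/2)^m)$ for $k=2^m$, which is polynomial in $k$. Dasgupta and Laber [6] give bounds polynomial in $k$ for other classical linkages, under diameter-type objectives. We know of no earlier deterministic linkage with a polylogarithmic worst-case ratio for $k$-means or $k$-median.

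### 2.3 Layered Linkage

The new function borrows three ideas: merging at geometric scales (Charikar et al. [5]), weighing the mass near a center against a radius (Mettu and Plaxton [13]), and growing a region until it stops doubling (Awerbuch [3]).

Fix $n\ge2$ and set
$$L=\lfloor\log n\rfloor+1,\qquad Q=32L^2,\qquad r_i=Q^i\quad(i\in\mathbb Z).$$

Every cluster $A$ has a *center* $c_A\in A$, and initially all clusters are singletons. Every merge has a scale $i$ and a direction: one cluster *joins* the other. The union keeps the center of the second cluster, and the points of the first *move at scale $i$*.

A point is *$i$-fresh* if it has not yet moved at any scale $i$ or higher. Let $w_i(A)$ be the number of $i$-fresh points of $A$. A center has never moved, so $w_i(A)\ge1$. Put
$$\mathrm{rank}_i(A)=\lfloor\log w_i(A)\rfloor\in\{0,\dots,L-1\}.$$

There is a *round* $(i,a)$ for every $i\in\mathbb Z$ and $0\le a<L$. Its *price* is $2^ar_i^z$. Rounds are run in order of increasing price, with ties ordered by $i$.

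The *pieces* of round $(i,a)$ are the clusters with $\mathrm{rank}_i=a$ at its start. Two pieces are *adjacent* if their centers are within distance $r_i$. While some piece is unused, the round does the following.

1. The unused piece whose center has the smallest name becomes the *seed*, and forms layer 0.
2. For $t=1,2,\dots$, layer $t$ consists of the unused pieces adjacent to a piece of layer $t-1$. They join the seed's cluster one at a time, in order of their centers' names. Growth stops after the first layer that has no more pieces than all previous layers together.
3. The pieces of these layers form a *group*. Consider the clusters with $\mathrm{rank}_i>a$ whose centers are within $r_i$ of the center of some piece of the group. If there are any, the seed's cluster joins one of largest $\mathrm{rank}_i$, with ties decided by name. That cluster is the *host*.

A piece counts as used once it is placed in a layer. The output for $k$ is the partition at the moment when $k$ clusters remain, which may be in the middle of a round.

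The pieces of a group outside its last layer are *inner*. At least half of the pieces of a group are inner, and no piece adjacent to an inner piece is left unused by that group. Each layer $t\ge1$ other than the last more than doubles the number of pieces, so the last layer has index at most $L$.

## 3 Proofs

### 3.1 Property relationships

The following observation is from [2]. We include the argument because our linkage functions may use names.

**Lemma 1.** *Every linkage-based function is hierarchical, local and outer consistent.*

*Proof.* The first property is immediate. Consider a run down to $k$ clusters, and either delete some final clusters or increase distances between final clusters. Each merge made inside a retained cluster keeps its value. Each competing pair disappears or has a value at least as large as before. By induction, the retained clusters are assembled by the same merges. □

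### 3.2 Taxonomy proofs for Layered Linkage

**Lemma 2.** *If $x$ is $i$-fresh, then the successive centers of its cluster so far, starting with $x$ itself, form a path of length at most $r_i/8$.*

*Proof.* In a round at scale $j$, the center of a piece is within $Lr_j$ of the seed's center, which is within $(L+1)r_j$ of the host's center. So the round adds at most $3Lr_j$ to the path. There are $L$ rounds at each scale, and
$$\sum_{j<i}3L^2r_j\le4L^2r_{i-1}=r_i/8. \qquad □$$

**Lemma 3.** *At any time after round $(i,a)$ is complete, a cluster with $\mathrm{rank}_i\le a$ has no other center within distance $r_i$ of its own.*

*Proof.* Centers are never created, and $w_i$ does not decrease for a cluster whose center survives. It therefore suffices to check the end of round $(i,a)$. We use induction on $a$, which covers the clusters of smaller rank.

A round at scale $i$ does not change $w_i$ for surviving centers. So a cluster of rank $a$ at its end comes from a seed whose group found no host. No center of larger rank is within $r_i$ of it, and by induction no center of smaller rank is either. Two seeds are not adjacent, since the earlier would have taken the later into layer 1. □

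Rounds with $r_i$ below the minimum distance make no merges. By Lemma 3, a single cluster eventually remains. Hence the function is well defined.

**Theorem 2.** *Layered Linkage is linkage-based and runs in polynomial time. In particular, it is hierarchical, local and outer consistent.*

*Proof.* Divide round $(i,a)$ into *slots* $(p,t,q)$, where $p,q\in\mathbb N$ and $1\le t\le2L$, in lexicographic order. A slot concerns the clusters $A$ and $B$ with centers $p$ and $q$, provided that they exist, are distinct, and $\mathrm{rank}_i(A)=a$. Regard $A$ as a seed together with the layers it has acquired in this round. The slot applies one of two tests.

- For $t\le L$, it tests that $\mathrm{rank}_i(B)=a$, that growth of $A$ has not stopped before layer $t$, and that $q$ is within $r_i$ of the center of a piece in layer $t-1$. If so, $B$ joins $A$ in layer $t$.
- For $t>L$, it tests that $\mathrm{rank}_i(B)=2L-t>a$, and that $q$ is within $r_i$ of the center of a piece of $A$. If so, $A$ joins $B$.

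These tests reproduce Section 2.3. In particular, an earlier seed cannot pass the first test as $B$, because all pieces adjacent to it have already been used.

The *history* of a cluster is the list of merges that built it, with their slots. A test depends only on the two histories and the distances between the two clusters. Increasing those distances cannot turn a failure into a success. By induction over slots, running the procedure on a cluster alone reproduces its history.

For arbitrary disjoint $A$ and $B$ with $|A\cup B|\le n$, obtain histories by running the procedure on each separately. Let $\ell(A,B,d)$ be the first slot, later than both histories, whose test succeeds for the two sets in either order. Such a slot exists, since some test succeeds at every sufficiently large scale. Then $\ell$ is a linkage function.

In a run on $X$, no test has succeeded for two current clusters since both were formed, or they would have merged. The next merge is therefore the pair that minimizes $\ell$.

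Finally, when a round at scale $i$ starts, all rounds at scale $i-L$ are complete. By Lemma 3, the round can make a merge only if some distance lies in $(r_{i-L},r_i]$. So at most $n^2L^2$ rounds need to be run. □

### 3.3 k-means and k-median proofs

**Theorem 3.** *On every data set of at most $n$ points and for every $k$, Layered Linkage has cost $O_z(L^{6z+7})\cdot\mathrm{OPT}_k$.*

The main step is to show that, at price $\lambda$, the number of clusters exceeds $k$ by at most a polylogarithmic multiple of $\mathrm{OPT}_k/\lambda$. The difficult clusters are those with few points near their centers. We account for them by the number of clusters that existed at lower prices.

Say that $x$ is *treated at scale $i$* in round $(i,a)$ if, at the start of that round, it is $i$-fresh and lies in a piece.

**Lemma 4.**

1. *While $x$ is $i$-fresh, $w_i$ of its cluster does not decrease. While $x$ is $(i+1)$-fresh, $\mathrm{rank}_i$ of its cluster does not decrease.*
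2. *If $x$ is $i$-fresh at the start of round $(i,a)$ and its cluster has $\mathrm{rank}_i\le a$, then $x$ is treated at scale $i$ in this round or an earlier one.*
3. *A point is treated at most once at each scale.*
4. *A point treated at scale $i$ was treated at scale $i-1$ in an earlier round.*

*Proof.* (1) Neither being joined nor moving at a scale below $i$ loses any $i$-fresh points. A move at scale $i$ leads to a cluster of equal or larger $\mathrm{rank}_i$.

(2) Take the least $a'$ such that the cluster of $x$ has $\mathrm{rank}_i\le a'$ at the start of round $(i,a')$. By (1) and minimality, its rank is then exactly $a'$.

(3) After treatment in round $(i,a)$, either $x$ is no longer $i$-fresh, or it lies in a seed whose group found no host. In the second case, Lemma 3 prevents its cluster from taking part in any later merge at scale at most $i$ while its center survives. So its $\mathrm{rank}_i$ stays equal to $a$ as long as $x$ is $i$-fresh.

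(4) Let $x$ be treated in round $(i,a)$. If it is $(i-1)$-fresh at the start of that round, its cluster has $\mathrm{rank}_{i-1}\le a$. By (1), this also held at the start of the earlier round $(i-1,a)$, and (2) applies. Otherwise $x$ has moved at scale $i-1$ and at no higher scale, and it was treated in the first round in which it did so. □

Fix $k<|X|$, the case $k=|X|$ being trivial. Let $O$ be an optimal set of $k$ centers. For each $x$, fix a nearest point $o(x)\in O$ and put $\delta(x)=d(x,o(x))$.

For a round $e$, let $\lambda_e$ be its price and $N_e$ the number of clusters at its start. Define
$$E=\max_e\ \lambda_e(N_e-k).$$
The maximum is attained and positive: the expression is positive and tends to 0 for small prices, and it is nonpositive for large prices.

Fix a maximizing round, with price $\lambda$ and $N>k$ clusters. Through Lemma 8, clusters, ranks and freshness refer to the start of this round unless another time is named. Set
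$$M=16Q^zL^3,\qquad \theta=\frac1{16M},\qquad \eta=\frac{\theta^2}{4^z}.$$

The *scale* of a cluster $A$ is the largest $i$ such that round $(i,\mathrm{rank}_i(A))$ is complete. For this $i$, let $v(A)=2^{\mathrm{rank}_i(A)}r_i^z$, and let $A^\circ$ be the set of $(i+1)$-fresh points of $A$. By the choice of $i$,
$$r_i^z\le v(A)\le\lambda\le|A^\circ|\,r_{i+1}^z. \tag{1}$$
Since $|A^\circ|\le n$, at most $\lfloor\log_Qn\rfloor+2\le L$ different scales occur.

Call $A$ *thin* if $v(A)<\theta\lambda$, *very thin* if $v(A)<\theta^2\lambda$, and *expensive* if $\sum_{x\in A}\delta(x)^z\ge\eta\lambda$. Let $S$, $T$ and $Y$ be the respective numbers of such clusters. Then
$$Y\lambda\le\mathrm{OPT}_k/\eta. \tag{2}$$

An *anchor* of a cluster $A$ of scale $i$ is a point of $O$ within $r_i/2$ of $c_A$.

**Lemma 5.** *No point anchors two clusters. Every cluster that is neither very thin nor expensive has an anchor.*

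*Proof.* The first claim follows from Lemma 3, applied to the cluster of larger scale. If $A$ has no anchor, Lemma 2 gives $\delta(x)\ge r_i/4$ for its $i$-fresh points. These contribute at least $v(A)/4^z$, which is at least $\eta\lambda$ unless $A$ is very thin. □

Consequently,
$$N-k\le T+Y. \tag{3}$$
Let each cluster that has an anchor and is not thin *own* one of its anchors. There are at least $N-S-Y$ owners, so at most $S+Y$ points of $O$ are unowned.

Consider a cluster $A$ of scale $i$. Each $x\in A^\circ$ has been treated at scale $i$. If $x$ has moved at that scale, it was treated in the round of its first such move. If not, Lemma 4(1) and (2) apply. Hence $x$ was also treated, earlier and exactly once, at scale $i-1$.

The points treated in one group at scale $i-1$ end that round $i$-fresh and in a common cluster, and they move together afterwards. So $A^\circ$ is a disjoint union of such sets.

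For each of these groups and each $o\in O$, take the points $x$ treated in its inner pieces that satisfy
$$o(x)=o\quad\text{and}\quad\delta(x)<r_{i-1}/4.$$
If this set $\beta$ is nonempty, call it a *bundle of $A$ at $o$*. Its scale is $i$ and its *value* is $|\beta|r_i^z$. All points of $\beta$ are treated at scale $i$ in the same piece of the same round, and we denote that round by $e(\beta)$.

**Lemma 6.** *The bundles of a cluster that is not expensive have total value at least $\lambda/(8Q^z)$. At each $o\in O$ there are at most $L$ bundles of each scale.*

*Proof.* At least half of the pieces of a group are inner, and the numbers of points treated in its pieces differ by a factor of less than 2. So at least $|A^\circ|/4$ points of $A^\circ$ were treated in inner pieces at scale $i-1$.

If at least $|A^\circ|/8$ points had $\delta(x)\ge r_{i-1}/4$, then by (1) they would contribute at least $\lambda/(8\cdot4^zQ^{2z})\ge\eta\lambda$, and $A$ would be expensive. Hence the bundles contain at least $|A^\circ|/8$ points, and (1) gives the first claim.

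For the second claim, suppose that two bundles at $o$ come from different groups of one round at scale $i-1$. Take a point of each. The two points are within $r_{i-1}/2$ of each other, and each is within $r_{i-1}/8$ of the center of its piece. So the pieces are adjacent. Both are inner, so the earlier group could not have left the later piece unused. Thus each of the $L$ rounds at scale $i-1$ gives at most one bundle at $o$. □

For a cluster $B$ and an earlier round $e$, let $f_e(B)$ be the number of clusters at the start of $e$ that are contained in $B$.

**Lemma 7.** *Let $\beta$ be a bundle of $A$ at $o$, and let $e=e(\beta)$.*

1. *The value of $\beta$ is less than $2\lambda_e$, and $\lambda_e\le v(A)$.*
2. *Suppose that $B$ owns $o$. If $A$ is thin, then $f_e(B)-1\ge1$. If $A$ is very thin, then $f_e(B)-1\ge1/(4\theta)$.*

*Proof.* Write $e=(i,a)$. Let $p$ be the center of the piece of $e$ containing $\beta$, and fix $x\in\beta$. By the choice of host and Lemma 4(1), we have the following.

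> $(*)$ At the start of $e$, every cluster with center within $r_i$ of $p$ had $\mathrm{rank}_i$ at most the present value of $\mathrm{rank}_i(A)$.

In particular $a\le\mathrm{rank}_i(A)$. Since $|\beta|<2^{a+1}$, part 1 follows.

For part 2, let $j$ be the scale of $B$. We have $B\ne A$, because $B$ is not thin. If $j>i$, then
$$d(c_A,c_B)\le d(c_A,x)+d(x,o)+d(o,c_B)\le r_{i+1}/8+r_{i-1}/4+r_j/2<r_j,$$
contrary to Lemma 3. So $j\le i$. It follows that
$$2^{\mathrm{rank}_i(B)}r_i^z\ge\theta\lambda. \tag{4}$$
Indeed, for $j=i$ this says that $B$ is not thin. For $j<i$, round $(i,\mathrm{rank}_i(B))$ is not complete, so its price is at least $\lambda$.

Let $y$ be an $i$-fresh point of $B$. By Lemma 2, the center of its cluster at the start of $e$ is within $r_i/8$ of $c_B$. Passing through $c_B$, $o$ and $x$, the distance from that center to $p$ is at most
$$r_i/8+r_i/2+r_{i-1}/4+r_i/8\le r_i.$$
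By $(*)$, that cluster had fewer than $2^{\mathrm{rank}_i(A)+1}$ points that were $i$-fresh. Therefore
$$f_e(B)>2^{\Delta-1},\qquad\text{where }\Delta=\mathrm{rank}_i(B)-\mathrm{rank}_i(A).$$

By (4), $2^\Delta\ge\theta\lambda/v(A)$. If $A$ is thin, then $\Delta\ge1$ and so $f_e(B)\ge2$. If $A$ is very thin, then $f_e(B)>1/(2\theta)$, and so $f_e(B)-1\ge f_e(B)/2\ge1/(4\theta)$. □

**Lemma 8.** $E\le6\,\mathrm{OPT}_k/\eta$.

*Proof.* For every earlier round $e$, the maximality of $E$ gives
$$\sum_B\bigl(f_e(B)-1\bigr)=N_e-N\le N_e-k\le E/\lambda_e. \tag{5}$$

We first bound the total value of the bundles of thin clusters. At most $L^2(S+Y)$ of them are at unowned points, and each has value less than $2\theta\lambda$.

For those at owned points, fix the round $e=e(\beta)$, for which there are at most $L^2$ choices. By (5) and Lemma 7, at most $E/\lambda_e$ owned points are involved. Each has at most $L$ such bundles, of value less than $2\lambda_e$ each. Over all rounds, the total is at most $2L^3E$.

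At least $S-Y$ thin clusters are not expensive. Applying Lemma 6 and multiplying by $8Q^z$, we get
$$(S-Y)\lambda\le\theta M(S+Y)\lambda+ME.$$
Since $\theta M=1/16$, this implies
$$(S+Y)\lambda\le3Y\lambda+2ME. \tag{6}$$

Now repeat the count for very thin clusters. Their bundles have value less than $2\theta^2\lambda$, and for each $e$ at most $4\theta E/\lambda_e$ owned points are involved. Using (6),
$$(T-Y)\lambda\le\theta^2M(S+Y)\lambda+4\theta ME\le Y\lambda+\frac E{128}+\frac E4.$$
By (3), $E=(N-k)\lambda\le(T+Y)\lambda\le3Y\lambda+E/2$. The lemma follows from (2). □

*Proof of Theorem 3.* For $j>k$, the merge that takes $j$ clusters to $j-1$ occurs in a round with $N_e\ge j$. Its price is therefore at most $E/(j-k)$.

Stop when $k$ clusters remain. A point that has never moved is a center. A point whose highest move was at scale $i$ is within $r_{i+1}$ of its center, by Lemma 2. Charge $r_{i+1}^z$ to the merge in which it first moved at scale $i$. The point was $i$-fresh just before that merge.

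In round $(i,a)$, a joining cluster has fewer than $2^{a+1}$ points that are $i$-fresh. So each merge is charged at most $2Q^z$ times its price. The total cost is at most
$$2Q^zE\sum_{j=k+1}^{|X|}\frac1{j-k}=O(Q^zL/\eta)\,\mathrm{OPT}_k=O_z(Q^{3z}L^7)\,\mathrm{OPT}_k .$$
Substituting $Q=32L^2$ completes the proof. □

### 3.4 Impossibility proofs

The lower bound holds even if the optimum is given far fewer clusters. Part 2 of Theorem 1 follows from the next statement with $h=\lfloor(\log n)^{1/3}/4\rfloor$.

**Theorem 4.** *Let $h\ge9$ be an integer, let $|X|=n\ge2^{64h^3}$, and put $k=\lfloor n/(2\cdot8^h)\rfloor$. If $F$ is hierarchical and outer consistent, there is a metric $d$ on $X$ with*
$$\mathrm{cost}(F(X,d,k))\ge\Omega_z(h^z)\cdot\mathrm{OPT}_{\lfloor k/2^h\rfloor}.$$

We follow $F$ one merge at a time and increase distances between clusters after each merge. Outer consistency prevents $F$ from revising the merges it has made. The changes keep balls inside clusters small, while most points keep many neighbors in other clusters. The adversary is in the spirit of those used against priority algorithms [4], although $F$ here sees the whole input.

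Set $\rho_0=4h+3$, $s=2^{\rho_0}$ and $H=\rho_0+2h$. The starting graph comes from Erdős's deletion argument [8].

**Lemma 9.** *There is a graph $G_0$ on $X$ with no cycle of length at most $4h^2$, in which every set of at least $n/s$ vertices spans more than $2sn$ edges.*

*Proof.* Include each edge independently with probability $32s^3/n$. A set of at least $n/s$ vertices spans at least $8sn$ edges in expectation. By Chernoff's bound, the probability that some such set spans fewer than $4sn$ edges is at most $2^ne^{-sn}<1/2$.

The expected number of cycles of length at most $4h^2$ is at most $(32s^3)^{4h^2}\le n/2$. So with probability at least $1/2$ there are fewer than $n$ of them. Choose a graph with both properties and delete one edge from each short cycle. □

Let $d_0=\min(\mathrm{dist}_{G_0},n)$. We maintain a partition $C$, a metric $d$, and a graph $G$ on $X$ with positive integer edge lengths. Each edge of $G$ is either *public* or *private*. A public edge is an edge of $G_0$ and has length 1. A private edge has length at most $2h$ and has both ends in one cluster of $C$.

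**Definition 4 (Valid state).** *The triple $(C,d,G)$ is* valid *if the following hold.*

- **(V1)** $C=F(X,d,|C|)$.
- **(V2)** $d_0\le d\le\min(\mathrm{dist}_G,n)$, and $d(x,y)=\mathrm{dist}_G(x,y)$ whenever $d(x,y)\le h$.
- **(V3)** Every edge of $G$ has a *trace*, a walk in $G_0$ with the same ends and length. The vectors recording the edges of the traces modulo 2 are linearly independent over $\mathbb F_2$.
- **(V4)** Every path of $G$ of length at most $2h$ whose ends lie in one cluster uses only private edges.
- **(V5)** For each $a$, a vertex meets at most $2^a+1$ private edges of length $a$. A vertex attaining this bound for some $a$ is called *full*, and meets no public edge.
- **(V6)** The number of edges of $G_0$ that have no full end and are not public is at most the number of private edges.

By (V3), the traces of the edges of any cycle of $G$ sum to a nonempty edge set with all degrees even. So their union contains a cycle of $G_0$. In particular, $G$ has no cycle of length at most $4h^2$.

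**Lemma 10.** *For every $1\le j\le n$ there is a valid state with $j$ clusters.*

*Proof.* For $j=n$, take the singletons, $d_0$ and $G_0$, with all edges public. Suppose that $(C,d,G)$ is valid and has $j>1$ clusters. Since $F$ is hierarchical, $C'=F(X,d,j-1)$ merges two clusters $A,B\in C$.

We change the graph by *shortcuts*. A shortcut applies to a path of length $a\le2h$ whose first and last edges are public and whose ends $p,q$ lie in one cluster of $C'$. It deletes the first edge of the path and adds a private edge $pq$ of length $a$, whose trace is the concatenation of the traces along the path. If $p$ or $q$ becomes full, it also deletes all public edges at that vertex.

A shortcut decreases no graph distance and removes no private edge. It preserves (V3), since it replaces one vector by a sum in which that vector occurs once. It preserves (V5), since $p$ and $q$ had public edges and so were not full. It also preserves (V6).

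*Stage 1.* A *bridge* is a path of $G$ from $A$ to $B$ of length at most $h$, with no interior vertex in $A\cup B$. Its first and last edges are public.

Distinct bridges are vertex-disjoint. To see this, note that the union of two intersecting bridges is connected and has total length at most $2h$, so it is a tree. If their ends in $A$ differed, the tree path between those ends would start with a public edge, contrary to (V4). The same holds for their ends in $B$. So the two bridges coincide.

We can therefore shortcut all bridges, and we do so. We claim the following.

> $(**)$ Any two points $x,y$ in one cluster of $C'$ with $d(x,y)\le h$ are now joined by a private path of length $d(x,y)$.

For points in one cluster of $C$, this follows from (V2) and (V4). For $x\in A$ and $y\in B$, take a shortest path between them in the old graph. Let $p$ be its last vertex in $A$, and let $q$ be its first vertex in $B$ after $p$. The parts before $p$ and after $q$ are private by (V4). The part between them is a bridge, for which there is now a private edge of the same length. This proves $(**)$.

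*Stage 2.* While (V4) fails for $C'$, take a violating path with the fewest edges. Its first and last edges are public, because a private end edge could be dropped. Shortcut it. Each shortcut removes a public edge, so the process ends with a graph $G'$ satisfying (V3)–(V6).

*The new metric.* Let $d'$ be the shortest-path metric generated by:

- the edges of $G'$;
- an edge of length $d(x,y)$ for each pair $x,y$ in a common cluster of $C'$;
- an edge of length $n$ for every pair.

Each of these edges is at least as long as the $d$-distance between its ends. So $d'\ge d$, with equality inside the clusters of $C'$. Outer consistency gives $F(X,d',j-1)=C'$, which is (V1).

The inequalities in (V2) are immediate. If $d'(x,y)\le h$, a shortest path uses only the first two kinds of edge, and $(**)$ replaces each edge of the second kind by a path of $G'$ of the same length. So $d'(x,y)=\mathrm{dist}_{G'}(x,y)$. □

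Fix a valid state with $k$ clusters, and let $W=\mathrm{cost}(C)$. Choose an optimal center in each cluster, and write $c(x)$ for the center of the cluster of $x$.

**Lemma 11.** $W\ge nh^z/2$.

*Proof.* If $d(x,c(x))\le h$, then by (V2) and (V4) a private path of length at most $h$ joins $c(x)$ to $x$. There are at most $2^m$ sequences of edge lengths with sum $m$. Since $2^a+1\le3^a$, each sequence is realized by at most $3^m$ private paths from a given vertex.

So each cluster has at most $\sum_{m=0}^h6^m\le8^h$ points within distance $h$ of its center. Over all $k$ clusters, these are at most $n/2$ points. □

It remains to find a much cheaper clustering.

**Lemma 12.** *There is a set $O$ of at most $3n/s$ points such that $d(x,O)\le2$ whenever $x$ is not full, and $d(x,O)\le2H$ whenever at least $s$ points lie within distance $H$ of $x$.*

*Proof.* Let $Z$ be the set of vertices that are not full and meet fewer than $s$ public edges. It spans at most $sn$ public edges. By (V5), the number of private edges is at most $\frac n2\sum_{a=1}^{2h}(2^a+1)\le sn$. So by (V6), $Z$ spans at most $2sn$ edges of $G_0$, and Lemma 9 gives $|Z|<n/s$. Put $Z$ into $O$.

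For each $r\in\{1,H\}$, choose a maximal disjoint family of $d$-balls of radius $r$ that contain at least $s$ points each, and put their centers into $O$. Each family has at most $n/s$ members. By maximality, the center of any ball of radius $r$ with at least $s$ points is within $2r$ of $O$. With $r=1$, this covers all vertices outside $Z$ that are not full. □

Let $u(x)$ be the length of a shortest private path from $x$ to a vertex that is not full, with $u(x)=\infty$ if there is none. Call $x$ *near* if $d(x,c(x))\le h^2$.

**Lemma 13.**

1. *If $u(x)\ge\rho_0$, then at least $s$ points lie within distance $H$ of $x$.*
2. *For each integer $0\le\rho\le\rho_0$, at most $2^{1-\rho}n$ near points have $u(x)\ge\rho$.*

*Proof.* For each full vertex $y$, fix a length $a(y)$ such that $y$ meets $2^{a(y)}+1$ private edges of that length.

Suppose that $1\le\rho\le\rho_0$ and $u(x)\ge\rho$. Walk randomly from $x$ as follows. At a vertex $y$, choose uniformly among $2^{a(y)}$ of these edges, leaving out the edge just used. One prescribed edge may also be left out at the first step. Stop as soon as the total length reaches $\rho$.

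Every vertex from which a step is taken is full, since $u(x)\ge\rho$. Each outcome is a non-backtracking walk of some length $m$ with $\rho\le m\le H$, and it has probability $2^{-m}$.

For part 1, take $\rho=\rho_0$. There are at least $2^{\rho_0}=s$ outcomes. Their endpoints are distinct, because $G$ has no cycle of length at most $2H$.

For part 2, the case $\rho=0$ is trivial. Let $U=\{y:d(y,c(y))\le h^2+H\}$. The private edges inside $U$ form a forest. Indeed, a cycle of such edges lies in one cluster. Since $d_0\le d$, its traces lie in the $G_0$-ball of radius $h^2+H+2h$ around the center of that cluster. But this ball contains no cycle, because
$$2(h^2+H+2h)+1=2h^2+16h+7\le4h^2 .$$

Root each tree of the forest. From every near $x$ with $u(x)\ge\rho$, run the walk, leaving out the edge to its parent. The walk stays in $U$ and so ends at a descendant of $x$.

A given vertex has at most one ancestor at each distance $m$. Summed over all starting points, the probability of ending at that vertex is therefore at most $\sum_{m\ge\rho}2^{-m}=2^{1-\rho}$. Summing over the at most $n$ possible endpoints bounds the number of starting points. □

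*Proof of Theorem 4.* The set $O$ of Lemma 12 has at most $3n/s\le\lfloor4n/s\rfloor=\lfloor k/2^h\rfloor$ points. Every $x$ satisfies $d(x,O)\le u(x)+2$. Together with Lemma 13(1), this shows that every $x$ also satisfies $d(x,O)\le2H\le13h$.

By Lemma 13(2), the near points contribute at most
$$n\sum_{\rho\ge0}2^{1-\rho}(\rho+2)^z+\frac{2n}{s}(13h)^z=O_z(n)$$
to $\sum_xd(x,O)^z$. There are at most $W/h^{2z}$ other points, and they contribute at most $(13/h)^zW$. By Lemma 11, $n\le2W/h^z$. Hence
$$\mathrm{OPT}_{\lfloor k/2^h\rfloor}=O_z(W/h^z).$$
By (V1), $W$ is the cost of $F(X,d,k)$. □
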